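# Communication Limits of Federated Causal Meta-Mediation Analysis with Correctly Specified Nuisance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated one-step and targeted estimators of natural indirect effects are efficient when their nuisance estimators converge faster than $n^{-1/4}$. We determine how much communication this rule requires. We consider three sites with $n$ records each, a survival outcome on a fixed time grid, strong positivity, and densities bounded above and below with respect to a known measure. Every nuisance function, including the cross-site weights, lies in a known class of entropy $H=n\varepsilon^2$ at scale $\varepsilon$, so pooled data would estimate it at rate $\varepsilon$.

For $\log^{12}n\le H\le\sqrt n$, root-$n$ estimation costs $H+H^4/n$ bits, up to logarithmic factors and in the worst case over such classes. The lower bound allows any number of rounds. Three rounds and a shared random seed attain it. Messages of the size of a fitted model therefore support an $n^{-1/3}$ rule, whereas the $n^{-1/4}$ rule can require nearly as many bits as transferring the records. The obstacle is the site-membership weight, whose worst-case minimax rate with $H\le B\le n$ bits is $\varepsilon(n/B)^{1/4}$, up to logarithms. The $H^4/n$ lower bound also holds for the square roots of the between-site heterogeneity components, even in randomized trials without covariates.

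## 1 Introduction

Hospitals and registries are often unable to release patient records, and federated learning lets them exchange model updates instead (McMahan et al., 2017). Federated estimators are now available for average treatment effects (Han et al., 2025), survival curves (Liu et al., 2026) and mediation effects (Jang et al., 2026). Beclin and Vo (2026) combine an outcome mechanism from one site, a mediator mechanism from a second and a covariate distribution from a third. Their estimators are efficient when all nuisance estimators converge faster than $n^{-1/4}$. These nuisances include site-membership probabilities, which no site can fit alone because each observes a single label. Beclin and Vo fit them by running federated averaging to convergence, and they ask what happens when communication is restricted. The survey of Guo et al. (2026) also lists the communication–accuracy trade-off of iterative doubly robust estimation as open.

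Existing lower bounds do not settle this question. Bounds for many machines sampling from one population (Braverman et al., 2016) give no loss in rate when the number of machines is fixed. Gopalan et al. (2025) study expectations under distributions held by two parties, but their lower bounds concern parties who know their distributions exactly. Our difficulty comes from sampling noise. The closest results concern two-sample testing (Andoni et al., 2018) and the estimation of inner products and correlations (Chakrabarti and Regev, 2012; Hadar et al., 2019). Their hard instances have at least as many free coordinates as the number of bits they rule out. Applied directly to a nuisance class of entropy $H$, they give about $H$ bits, which is only the cost of sending a fitted model.

In this paper, we show that the worst-case cost of root-$n$ estimation is $H+H^4/n$ bits, up to logarithms, under the positivity and entropy assumptions of Section 2 and for $\log^{12}n\le H\le\sqrt n$. No model is misspecified. Near the $n^{-1/4}$ boundary, each nuisance function can be described with about $\sqrt n$ bits, yet the sites must exchange about $n$ bits. We also find the minimax rate of the site-membership weight and attain it with a single message.

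The lower bound rests on a small family of shifts between populations that interactive protocols cannot distinguish from Gaussian shifts, even when their transcripts are much longer than the description of a shift. We borrow sums of moment-matching vectors, replaced one at a time, from Kane (2011). Haramaty et al. (2018) make a related use of limited independence with noise. Our comparison of two parties along a common shift is inspired by Bar-Yossef et al. (2004). The upper bound applies linear sketches (Alon et al., 1999) to a difference between samples, as do Andoni et al. (2018). It first stabilizes each sample by entropic smoothing, in the spirit of Nesterov (2005) and Hardt and Rothblum (2010). All proofs are in the appendices.

## 2 Transported indirect effects under communication constraints

Consider a target site $0$, an outcome source $k$ and a mediator source $p$, each with $n$ independent records. Site $0$ observes baseline covariates $L$. The sources also observe a binary treatment $A$, a missingness indicator $R$, a mediator $M$ when $R=0$, a follow-up time $\tilde T$ and an event indicator $\delta$. The number of time points up to the horizon $\nu$ is fixed.

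Fix $a$ and let $a^*\in\{0,1\}$. Let $\mu_L,\mu_M$ be known probability measures, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, where $\mu=\mu_L\otimes\mu_M$. We use the following densities:

- $f_0(l)$, the density of $L$ at site $0$;
- $f_k(l,m)$, the sub-density of $(L,M)$ on $\{A=a,R=0\}$ at site $k$;
- $f_p(l,m)$, the sub-density on $\{A=a^*,R=0\}$ at site $p$, with marginal $\bar f_p(l)$.

Let $\lambda(t)$ and $g(t)$ be the event and censoring hazards at site $k$ given $(L,M,A=a,R=0)$, with events preceding censoring at ties. Put $S=\prod_{t\le\nu}\{1-\lambda(t)\}$ and

$$
b=\frac{\int Sf_p\,d\mu_M}{\bar f_p},\qquad
W=\frac{f_0}{\bar f_p},\qquad
\Omega=\frac{Wf_p}{f_k},\qquad
\theta^{a,a^*}=\int bf_0\,d\mu_L .
$$

The parameter of interest is $\zeta_{k,p}=\theta^{a,1}-\theta^{a,0}$. Under Assumptions 1–4 of Beclin and Vo, it is the natural indirect effect on survival in the target population. The functions $W$ and $\Omega$ are their weights, which they express through site-membership probabilities.

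**Assumption 1 (Strong positivity).** For a known constant $c_0\ge5$, the densities $f_0,f_k,f_p$ lie in $[1/c_0,c_0]$. At site $k$, $\mathbb P(\tilde T>\nu\mid L,M,A=a,R=0)\ge1/c_0$.

**Assumption 2 (Correct specification).** There is a known finite list $\mathcal F$, with $\log|\mathcal F|\le H=n\varepsilon^2$ and $1\le H\le n$, such that each of $\lambda(t),g(t),b,W,\Omega$ is within distance $\varepsilon$ of a member of $\mathcal F$.

Both assumptions are imposed for $a^*=0,1$ and $t\le\nu$. Assumption 2 is the usual entropy condition for estimation at rate $\varepsilon$, with $\mathcal F$ an $\varepsilon$-net of the nuisance classes. A fitted model takes $O(H)$ bits to send. As in Beclin and Vo, the covariate and mediator densities themselves are not modeled.

In a *$B$-bit protocol*, the sites post at most $B$ bits in total on a common board. Each bit may depend on the sender's records, the earlier bits and a shared random seed. The order of speaking, the stopping time and the estimate are determined by the board and the seed. Rounds and computation are unrestricted. This covers federated averaging at any finite precision.

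Throughout, $\Lambda=\log n$ and $n$ is sufficiently large. The constants $c,C>0$ depend only on $c_0$ and the number of time points.

## 3 Federated estimation strategies

### 3.1 Estimation of the cross-site weights

Both weights are ratios $f/f'$ whose numerator belongs to one site, the sender, and whose denominator belongs to another, the receiver. Fitting such a ratio on $B$ transferred records gives the usual error bound $\sqrt{H/B}=\varepsilon(n/B)^{1/2}$. To do better, each site first maps its sample to a function that varies little under resampling. The difference between the two functions is then cheap to sketch.

Let $\mathcal W$ be a list of candidate ratios and $\omega\in[\varepsilon,1]$ a target accuracy. For $i\ge1$, put $\omega_i=i\omega$ and consider the test functions

$$
\mathcal T_i=\left(\frac{w-w'}{\max(\|w-w'\|,\omega_i)}\right)_{w,w'\in\mathcal W}.
$$

For a probability vector $\pi$ on $\mathcal T_i$, let $F_\pi=\omega_i^{-1}\sum_\psi\pi(\psi)\psi$. For $z\in\mathbb R^{\mathcal T_i}$, let $\pi_z$ maximize

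$$
J_z(\pi)=\frac1{\omega_i}\sum_\psi\pi(\psi)z(\psi)-\frac12\|F_\pi\|^2-\frac1H\sum_\psi\pi(\psi)\log\pi(\psi),
$$

and set $F_i(z)=F_{\pi_z}$.

**Algorithm 1 (One-message estimation of a weight).** Let $i_*=\lceil\log_2n\rceil$ and $N=\lceil C\{H+H^2/(n\omega^4)\}\rceil$. Each site forms disjoint folds of sizes $n_i=\lfloor n/(14i^2)\rfloor$, $i\le i_*$. On fold $i$, let $z_i(\psi)$ and $z_i'(\psi)$ be the sender's and receiver's empirical estimates of $\langle\psi,f\rangle$ and $\langle\psi,f'\rangle$. The seed supplies independent standard Gaussian vectors $G_{i1},\dots,G_{iN}$ in the span of $\mathcal T_i$.

1. The sender posts all $\langle G_{ij},F_i(z_i)\rangle$, clipped to $[-n^2,n^2]$ and rounded to multiples of $1/n$.
2. The receiver chooses any $w_{i_*+1}\in\mathcal W$. For $i=i_*,\dots,1$, let $v_i=F_i(z_i)-F_i\{z_i'(w_{i+1}\,\cdot)\}$. Using the posted numbers, the receiver computes
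$$
\hat z_i(\psi)=z_i'(w_{i+1}\psi)+\frac1N\sum_{j=1}^N\langle G_{ij},v_i\rangle\langle G_{ij},\psi\rangle
$$
and selects $w_i\in\mathcal W$ to minimize $\max_{\psi\in\mathcal T_i}|\hat z_i(\psi)-z_i'(w_i\psi)|$.
3. The output is $w_1$.

### 3.2 Federated one-step estimator

Each site splits its records into three equal parts. The first is used for $\hat\lambda,\hat g,\hat b$, fitted by least squares over the list, with $\hat S$ as the pseudo-outcome for $\hat b$. The second is used for the weights, and the third for the final averages.

In round one, site $0$ sends its message for $W$ and site $k$ posts $\hat\lambda$. In round two, site $p$ posts $\hat W$ and $\hat b$, and sends its message for $\Omega$ using fresh records weighted by $\hat W$. In round three, site $k$ posts $\hat\Omega$ and each site posts its term of the one-step estimator of Beclin and Vo,

$$
\hat\theta^{a,a^*}=\mathbb P_{n,0}\hat b
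+\mathbb P_{n,p}\{I(A=a^*,R=0)\hat W(\hat S-\hat b)\}
+\mathbb P_{n,k}\{I(A=a,R=0)\hat\Omega\hat{\mathcal R}\}.
$$

Here $\mathbb P_{n,\cdot}$ averages over the third part, and

$$
\hat{\mathcal R}=\sum_{t\le\nu}I(\tilde T\ge t)\,
\frac{\prod_{t<t'\le\nu}\{1-\hat\lambda(t')\}}{\prod_{t'<t}\{1-\hat g(t')\}}\,
\{\hat\lambda(t)-I(\tilde T=t,\delta=1)\}.
$$

The three cyclic assignments of the parts are run in parallel and averaged.

**Proposition 1 (Attainable rates).** Under Assumptions 1 and 2, for every $\omega\in[\varepsilon,1]$, this protocol uses at most $C\Lambda^2\{H+H^2/(n\omega^4)\}$ bits and satisfies

$$
\mathbb E\|\hat W-W\|+\mathbb E\|\hat\Omega-\Omega\|\le C\omega,\qquad
\mathbb E|\hat\zeta_{k,p}-\zeta_{k,p}|\le C(n^{-1/2}+\varepsilon\omega).
$$

If $\omega\to0$ and $\sqrt n\,\varepsilon\omega\to0$, then $\hat\zeta_{k,p}$ is asymptotically linear with the nonparametric efficient influence function.

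## 4 Lower bounds

The following example shows that more rounds cannot substantially reduce this cost. The covariate $L$ has $D\le n$ levels, with law $P_1$ at both sources and law $P_2$ at the target. At the sources,

$$
\mathbb P(A=1\mid L)=\tfrac12,\quad
\mathbb P(M=1\mid A,L)=\tfrac14+\tfrac A2,\quad
\mathbb P(\tilde T>\nu\mid A,M,L)=\tfrac12+Mh_L. \tag{1}
$$

The mediator is binary, events occur only at the first time point, and nothing is censored or missing. The reference measures are uniform. With the same structural equations at the target, the causal assumptions of Beclin and Vo hold, and

$$
W=2P_2/P_1,\qquad \zeta_{k,p}=\tfrac12\sum_lP_2(l)h_l .
$$

All records together occupy $O(n\log n)$ bits.

**Proposition 2 (Lower bounds).** Let $\Lambda^{12}\le H\le B\le n$. For each statement below, there are $D$ and a list $\mathcal F$ with the following property. For every $B$-bit protocol, some law of the form (1) satisfies Assumptions 1 and 2 and makes the stated inequality hold with probability at least $1/3$.

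(i) For the weight,
$$
\|\hat W-W\|\ge c\Lambda^{-11/2}\,\varepsilon\,(n/B)^{1/4}.
$$

(ii) If also $H\le\sqrt n$ and $B\le H^4/n$, then for the indirect effect,
$$
|\hat\zeta_{k,p}-\zeta_{k,p}|\ge c\Lambda^{-11}\,n^{-1/2}\left(\frac{H^4}{nB}\right)^{1/6}. \tag{2}
$$

Part (i) matches Proposition 1 up to logarithms. In the proof, $P_1$ is irregular and $P_2$ is a small exponential tilt of $P_1$ in a direction taken from the list. The irregularity hides this direction from each site. The outcome depends on a direction from the same list, but too weakly for site $k$ to identify it. The size of the indirect effect depends on whether the two directions coincide.

Fix a sufficiently large constant $C_*$. Let $B^*(n,H)$ be the smallest $B$ such that, for every $\mu$ and $\mathcal F$, some $B$-bit protocol has

$$
\mathbb P\big(|\hat\zeta_{k,p}-\zeta_{k,p}|>C_*n^{-1/2}\big)\le\tfrac14
$$

under all laws satisfying Assumptions 1 and 2.

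**Corollary 1 (Cost of root-$n$ estimation).** For $\Lambda^{12}\le H\le\sqrt n$, with $c$ also depending on $C_*$,

$$
c\left(H+\Lambda^{-66}\frac{H^4}{n}\right)\le B^*(n,H)\le C\Lambda^2\left(H+\frac{H^4}{n}\right).
$$

If in addition $H=o(\sqrt n)$, then $C\Lambda^6(H+H^4/n)$ bits suffice for efficient estimation.

For $\varepsilon=n^{-\gamma}$ with $1/4\le\gamma<1/2$, the cost is thus $n^{\max(1-2\gamma,\,3-8\gamma)+o(1)}$. Ignoring logarithms:

| Pooled nuisance rate | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-3/10}$ | $n^{-1/4}$ |
|---|---|---|---|---|
| Bits in a fitted model | $n^{1/5}$ | $n^{1/3}$ | $n^{2/5}$ | $n^{1/2}$ |
| Bits for root-$n$ estimation | $n^{1/5}$ | $n^{1/3}$ | $n^{3/5}$ | $n$ |

This does not contradict Corollary 1 of Beclin and Vo, which takes the nuisance rates as a hypothesis. It shows that the hypothesis can be nearly as expensive as pooling, and that no other estimator avoids the expense.

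## 5 Application to heterogeneity assessment

Beclin and Vo decompose the variance of the site-pair effects into outcome-related, mediator-related and interaction components. With two sources and uniform weights, the square roots of these components are, respectively,

$$
\tfrac14|\zeta_{k,k}+\zeta_{k,p}-\zeta_{p,k}-\zeta_{p,p}|,\quad
\tfrac14|\zeta_{k,k}-\zeta_{k,p}+\zeta_{p,k}-\zeta_{p,p}|,\quad
\tfrac14|\zeta_{k,k}-\zeta_{k,p}-\zeta_{p,k}+\zeta_{p,p}|. \tag{3}
$$

This diagnostic can be expensive even when there is no case mix to adjust for.

**Proposition 3 (Heterogeneity components).** Let $n,H,B$ be as in Proposition 2(ii). There is a family of pairs of randomized trials, without covariates, censoring or missingness, that satisfies Assumptions 1 and 2 for all four site pairs with one list and has the following properties.

(i) Each site's total effect and own indirect effect can be estimated at rate $n^{-1/2}$ with $O(\log n)$ bits.

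(ii) For each quantity in (3), every $B$-bit protocol has, under some member of the family, an error of at least the order in (2) with probability at least $1/3$.

## 6 Conclusion

Under strong positivity and correct specification, we have determined up to logarithms the worst-case communication needed for root-$n$ estimation of a transported indirect effect. Model-sized messages suffice for nuisance rates of $n^{-1/3}$ or faster. Between $n^{-1/3}$ and $n^{-1/4}$, the cost rises to that of sending the records.

Several questions remain. The lower bounds are worst-case over nuisance classes, and particular classes may be much cheaper. Algorithm 1 searches the whole list and is not computationally efficient. The logarithmic powers have not been optimized. Below the root-$n$ threshold, our bounds on the error of $\hat\zeta_{k,p}$ do not match: the power of $H^4/(nB)$ is $1/6$ in the lower bound and $1/4$ in the upper bound. Finally, we count transmitted bits and make no claim about differential privacy.

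## Appendix A. Estimation of the weights

Suppose that $0\le f\le C$ and $1/C\le f'\le C$, and that $\mathcal W$ has at most $e^H$ members, with values in $[0,C]$. Each site has at least $n/7$ independent records. Its empirical estimates are unbiased averages of $\psi$ times a record weight in $[0,C]$.

**Lemma 1.** Let $\Delta_0=\min_{w\in\mathcal W}\|f-wf'\|$. Algorithm 1 satisfies $\mathbb E\|f-w_1f'\|\le C(\Delta_0+\omega)$.

*Proof.* Fix a stage $i$, condition on $w_{i+1}$, and drop the index from $\mathcal T,F,z,z',v$. The family $\mathcal T$ is closed under sign change and $\log|\mathcal T|\le2H$. Its members satisfy $\|\psi\|\le1$ and $\|\psi\|_\infty\le C/\omega_i$. We identify a function $f$ with the vector $(\langle\psi,f\rangle)_\psi$.

*Sampling error.* Write $z=f+\chi$. The independent centered summands of $H\chi(\psi)/\omega_i$ are bounded by $CH/(n_i\omega_i^2)\le C\varepsilon^2/\omega^2\le C$. Their variances sum to at most $CH^2/(n_i\omega_i^2)$. Hence

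$$
\log\mathbb E\exp\{H\chi(\psi)/\omega_i\}\le CH\varepsilon^2/\omega^2. \tag{4}
$$

Bounding a maximum by a sum of exponentials gives $\mathbb E\max|\chi|\le C\omega_i$. The same bounds hold for $z'(w\psi)-\langle\psi,wf'\rangle$, with the maximum taken over both $w$ and $\psi$.

*Accuracy of $F$.* The first-order condition is

$$
\pi_z(\psi)\propto\exp\big[H\{z(\psi)-\langle\psi,F(z)\rangle\}/\omega_i\big].
$$

The largest exponent is at most the mean exponent under $\pi_z$ plus the entropy of $\pi_z$. Thus

$$
\max_\psi\{z(\psi)-\langle\psi,F(z)\rangle\}\le\max|\chi|+\omega_i\langle F(z),f-F(z)\rangle+2\omega_i .
$$

The inner product on the right is at most $\|f\|^2/4$. By symmetry of $\mathcal T$,

$$
\max_\psi|\langle\psi,f-F(z)\rangle|\le2\max|\chi|+C\omega_i. \tag{5}
$$

*Stability of $F$.* The first-order condition also gives, for every vector $z$ and every $\pi$,

$$
J_z(\pi_z)-J_z(\pi)=\tfrac12\|F_\pi-F(z)\|^2+H^{-1}\mathrm{KL}(\pi\,\|\,\pi_z). \tag{6}
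$$

For functions $f_1,f_2$, adding the two corresponding instances of (6) yields $\|F(f_1)-F(f_2)\|^2\le\langle F(f_1)-F(f_2),f_1-f_2\rangle$. So $F$ is 1-Lipschitz on $L_2(\mu)$. Next, (6) at $f$ and the inequality $J_z(\pi_z)\ge J_z(\pi_f)$ give

$$
\begin{aligned}
\tfrac12\|F(z)-F(f)\|^2
&\le\omega_i^{-1}(\pi_z-\pi_f)\cdot\chi-H^{-1}\mathrm{KL}(\pi_z\,\|\,\pi_f)\\
&\le H^{-1}\log\sum_\psi\pi_f(\psi)e^{H\chi(\psi)/\omega_i}-\omega_i^{-1}\pi_f\cdot\chi .
\end{aligned}
$$

The second line is the Gibbs variational inequality. By Jensen's inequality and (4), $\mathbb E\|F(z)-F(f)\|^2\le C\varepsilon^2/\omega^2$. The same argument applies to $z'(w_{i+1}\,\cdot)$, so

$$
\mathbb E\|v\|\le\|f-w_{i+1}f'\|+C\varepsilon/\omega. \tag{7}
$$

*Decoding.* Given $v$, each product $\langle G_{ij},v\rangle\langle G_{ij},\psi\rangle$ has mean $\langle\psi,v\rangle$ and subexponential norm at most $C\|v\|$. Since $N\ge H$, Bernstein's inequality bounds the expected maximal sketching error by $C\|v\|\sqrt{H/N}$. Since $\|F(z)\|\le1/\omega\le\sqrt n$, clipping and rounding add $O(1/n)$. Put

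$$
\mathcal E=\max_\psi|\hat z(\psi)-\langle\psi,f\rangle|+\max_{w,\psi}|z'(w\psi)-\langle\psi,wf'\rangle| .
$$

By (5), applied at both sites, and (7),

$$
\mathbb E\,\mathcal E\le C\omega_i+C\sqrt{H/N}\,\big(\|f-w_{i+1}f'\|+\varepsilon/\omega\big).
$$

If $w^*$ attains $\Delta_0$, the choice of $w_i$ gives $\max_\psi|\langle\psi,(w_i-w^*)f'\rangle|\le2\Delta_0+2\mathcal E$. Taking the test function indexed by $(w_i,w^*)$ and using $f'\ge1/C$, we get $\|w_i-w^*\|\le\omega_i+C(\Delta_0+\mathcal E)$.

Let $d_i=\mathbb E\|f-w_if'\|$. With a large enough constant in $N$, these bounds give

$$
d_i\le\tfrac12d_{i+1}+C(\Delta_0+i\omega).
$$

Iterating from $d_{i_*+1}\le C$ proves the lemma. ∎

## Appendix B. Asymptotic properties of the one-step estimator

*Proof of Proposition 1.* For $b$ and $W$, average each list member over $\mu_M$. Truncate the candidates to $[0,1]$ for $\lambda$ and $b$, to $[0,1-1/c_0]$ for $g$, and to $[0,c_0^4]$ for the weights. These operations do not increase the approximation errors.

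Least squares over a finite bounded list, with bounded responses, has expected squared error at most a constant times the best squared approximation error plus $C(1+\log|\mathcal F|)/n$ (Györfi et al., 2002, Theorem 7.1). By Assumption 1, the design norms are equivalent to $\|\cdot\|$. Thus $\hat\lambda(t)$, $\hat g(t)$ and $\hat S$ have expected squared errors $O(\varepsilon^2)$. The regression function $\bar b=\int\hat Sf_p\,d\mu_M/\bar f_p$ satisfies $\|\bar b-b\|\le C\|\hat S-S\|$, so the same bound holds for $\hat b$.

Apply Lemma 1 with $(f,f')=(f_0,\bar f_p)$, for which $\Delta_0\le C\varepsilon$. Then apply it, conditionally on $\hat W$, with $(f,f')=(\hat Wf_p,f_k)$, for which $\Delta_0\le C(\varepsilon+\|\hat W-W\|)$. Site $p$ uses half of its second part for each application. This proves the bounds on the weights.

Given the fitted functions and $(L,M,A=a,R=0)$, the mean of $\hat{\mathcal R}$ is

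$$
\sum_{t\le\nu}\{\hat\lambda(t)-\lambda(t)\}\prod_{t'<t}\{1-\lambda(t')\}\prod_{t<t'\le\nu}\{1-\hat\lambda(t')\}\prod_{t'<t}\frac{1-g(t')}{1-\hat g(t')}.
$$

Without the last product, this sum telescopes to $S-\hat S$. The conditional bias of $\hat\theta^{a,a^*}$ is therefore the remainder found by Beclin and Vo:

$$
\int(\hat W-W)(\bar b-\hat b)\bar f_p\,d\mu_L+\int(\hat\Omega-\Omega)(S-\hat S)f_k\,d\mu
+O\Big(\sum_{t,t'}\|\hat\lambda(t)-\lambda(t)\|\,\|\hat g(t')-g(t')\|\Big).
$$

The fitted weights are independent of the fitted regressions, so its expected absolute value is $O(\varepsilon\omega)$.

The summands of $\hat\theta^{a,a^*}$ are bounded. Replacing the fitted functions by the true ones changes the centered averages by $O\{(\varepsilon+\omega)/\sqrt n\}$ in mean. This proves the risk bound and asymptotic linearity.

Each message of Algorithm 1 takes $O(N\Lambda^2)$ bits. The list indices take $O(H)$ bits, and the final averages, rounded to $1/n$, take $O(\Lambda)$ bits. ∎

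## Appendix C. A two-party Gaussian testing problem

Let $r$ be an even integer in $[\Lambda,\Lambda+2]$. By the Richter–Tchakaloff theorem (see Bayer and Teichmann, 2006), the means of any $j$ integrable functions can be matched by a probability measure with at most $j+1$ atoms. Hence there is a law $\mathcal D$ on $\mathbb R^D$, with at most $(D+1)^{2r}+2$ atoms, that matches the standard Gaussian moments up to degree $2r$ and satisfies

$$
\mathbb E\exp\{|u|^2/(4D)\}\le2, \tag{8}
$$

as the Gaussian law does. Here $|\cdot|$ is the Euclidean norm of a vector or array.

Let $\phi=s^{-1/2}\sum_{i=1}^su_i$, with independent $u_i\sim\mathcal D$. Under $\mathsf H_1$, let $\phi'=\phi$. Under $\mathsf H_0$, let $\phi'$ be an independent copy of $\phi$. Independently, let $x\sim N(0,\kappa^2I_D)$ with $\kappa\ge1$, and let $Z_1,Z_2,Z_3$ be independent standard Gaussian vectors. The first party observes $(X,X')$ and the second observes $Y$, where

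$$
X=x+Z_1,\qquad X'=\alpha\phi'+Z_2,\qquad Y=x+\rho\phi+Z_3 .
$$

**Lemma 2.** Suppose that $s\le n$, that $q\ge\max(B,r,D/\kappa^2)$, and that, as $n\to\infty$,

$$
\rho^2qr^3/s\to0,\qquad \alpha^2D/s\to0,\qquad \alpha^2\rho^2B\to0. \tag{9}
$$

Then the total variation distance between the laws of the transcript and seed under $\mathsf H_0$ and $\mathsf H_1$ tends to zero, uniformly over $B$-bit protocols.

*Proof.* We replace the summands of $\phi$ and $\phi'$ by Gaussian vectors, one at a time.

Condition on the seed. There are at most $2^B$ transcripts $\tau$, and the indicator of each factorizes as $\mathsf a_\tau(X,X')\mathsf b_\tau(Y)$ with factors in $\{0,1\}$. Fixed shifts of $X'$ and $Y$ can be absorbed into these factors. We may therefore study one summand while treating the others as zero.

We allow the noise in $Y$ to be $\sqrt vZ_3$. Either $v=1$, or $v=1+\Gamma/(qr^3)$, where $\Gamma$ is an unobserved gamma variable with shape $2r$ and scale $1$. Define

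$$
\mathsf A(x)=\mathbb E_{Z_1}\mathsf a_\tau(x+Z_1,X'),\qquad
\mathsf B_v(x)=\mathbb E_{Z_3}\mathsf b_\tau(x+\sqrt vZ_3),\qquad
\mathsf B=\mathbb E_v\mathsf B_v .
$$

Each is smooth in $x$, and is either positive everywhere or identically zero. We discard the zero cases. Let $\mathsf p$ be the density of $x$. With no shift, $X'$ is standard Gaussian and $(x,\tau)$ has conditional density $\mathsf F=\mathsf p\mathsf A\mathsf B$ given $X'$.

In Steps 1–5, expectations and norms $\|\cdot\|_j$ refer to this unshifted law, together with an independent vector $u$ that is either standard Gaussian or has law $\mathcal D$.

*Step 1: derivatives.* Let $\mathrm{He}_j$ be the Hermite tensor of order $j$. For a symmetric array $\mathsf M$ and standard Gaussian $Z$, the contraction $\mathsf M\cdot\mathrm{He}_j(Z)$ has $L_2$ norm $\sqrt{j!}\,|\mathsf M|$. By hypercontractivity, its $L_q$ norm is at most $q^{j/2}$ times as large (Janson, 1997, Chapter 5). Gaussian integration by parts and Hölder's inequality give, since $v\ge1$,

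$$
|\nabla^j\mathsf B_v|\le\sqrt{j!}\,q^{j/2}\mathsf B_v^{1-1/q}, \tag{10}
$$

and likewise for $\mathsf A$.

Summing over transcripts shows that $\mathsf A^{-1}$ and $\mathsf B_v^{-1}$ have conditional means at most $2^B\le2^q$ given $(x,X',v)$. Thus $\mathsf A^{-1/q}$ and $\mathsf B_v^{-1/q}$ have conditional $L_q$ norms at most $2$. Moreover, $\nabla\log\mathsf B=\mathbb E(\nabla\log\mathsf B_v\mid x,X',\tau)$. It follows that $|\nabla\log\mathsf A|$ and $|\nabla\log\mathsf B|$ have $L_r$ norms at most $2\sqrt q$. So does $|\nabla\log\mathsf p|$, whose norm is at most $\sqrt{D+r}/\kappa$.

For $\rho_0\ge0$, put

$$
\Psi=\rho_0\big(|\partial_u\log\mathsf p|+|\partial_u\log\mathsf A|+|\partial_u\log\mathsf B|\big).
$$

Since $u$ has Gaussian moments of the even order $r$, we have $\|\Psi(x)\|_r\le6\rho_0\sqrt{qr}$.

*Step 2: control along a segment.* For $0<z\le1$, let $E_z$ be the event $\int_0^1\Psi(x+t\rho_0u)\,dt\le z$. Outside $E_z$, the partial integral equals $z$ at some time $t_*\le1$. Until that time, $\mathsf F(x+t\rho_0u)\ge\mathsf F(x)/e$. Jensen's inequality gives $\int_0^{t_*}\Psi^r\,dt\ge z^r$. Hence

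$$
\mathsf F(x)I(E_z^c)\le e\,z^{-r}\int_0^1(\mathsf F\Psi^r)(x+t\rho_0u)\,dt .
$$

Integrating over $x$ removes the translation. Summing over $\tau$ and averaging over $(X',u)$ then gives

$$
\mathbb P(E_z^c)\le e\,\big(6\rho_0\sqrt{qr}/z\big)^r. \tag{11}
$$

The likelihood ratio of $(x,X',\tau)$ for shifting $Y$ by $\rho_0u$ is $K=\mathsf B(x+\rho_0u)/\mathsf B(x)$. On $E_z$, it is at least $e^{-z}$.

*Step 3: the random variance is undetectable.* Passing from $v=1$ to random $v$ amounts to shifting $Y$ by $\rho_0u$, with Gaussian $u$ and $\rho_0^2=\Gamma/(qr^3)$. Condition on a value $\Gamma\le4r$; this event has probability $1-o(1)$. By (11) with $v=1$ and $z=r^{-1/4}$, the total variation distance is at most

$$
\mathbb E(1-K)_+\le r^{-1/4}+e(12r^{-1/4})^r\to0 .
$$

We switch to random $v$ once, make all replacements, and then switch back.

*Step 4: polynomial approximation of $K$.* From now on, $\rho_0=\rho/\sqrt s$, $\alpha_0=\alpha/\sqrt s$ and $\gamma=e^{-8}$. By (9), eventually $6\rho_0\sqrt{qr^3}\le\gamma$ and $4\alpha_0^2D\le\gamma^2$.

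Let $\mathsf w$ be the density of $v$. For $j\le r/2$, we have $\mathbb E\Gamma^{-2j}\le r^{-2j}$. Leibniz's rule for the gamma density then gives, for $i\le r/2$,

$$
\|\mathsf w^{(i)}(v)/\mathsf w(v)\|_2\le(qr^3)^i\sum_{j\le i}\binom ij2^j=(3qr^3)^i .
$$

Let $\Delta$ be the Laplacian. The heat equation and integration by parts give $(\Delta/2)^i\mathsf B=(-1)^i\int\mathsf w^{(i)}\mathsf B_v\,dv$. There are no boundary terms, because $\mathsf w$ vanishes to order $2r-1$ at $v=1$ and decays exponentially. By (10),

$$
\frac{|\nabla^l(\Delta/2)^i\mathsf B|}{\mathsf B}\le\sqrt{l!}\,q^{l/2}\,
\mathbb E\left(\frac{|\mathsf w^{(i)}(v)|}{\mathsf w(v)}\mathsf B_v^{-1/q}\,\middle|\,x,X',\tau\right).
$$

By Step 1, the right side has $L_2$ norm at most $2\sqrt{l!}\,q^{l/2}(3qr^3)^i$.

The Hermite generating function expresses the Taylor coefficients of $K$ as

$$
c_j:=\frac{\rho_0^j\,\partial_u^j\mathsf B}{j!\,\mathsf B}
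=\rho_0^j\sum_{2i+l=j}\frac{\mathrm{He}_l(u)\cdot\nabla^l(\Delta/2)^i\mathsf B}{i!\,l!\,\mathsf B}.
$$

For $j\le r$, moment matching therefore gives

$$
\|c_j\|_2\le2\sum_{2i+l=j}\frac{(\rho_0\sqrt q)^l(3\rho_0^2qr^3)^i}{i!}\le6\gamma^j .
$$

So the polynomial $\bar K=\sum_{j<r}c_j$, whose constant term is $1$, satisfies $\|\bar K\|_2\le2$.

On $E_1$, we have $(\mathsf p\mathsf A)(x)\le e\,(\mathsf p\mathsf A)(x+t\rho_0u)$ for all $t\in[0,1]$. Taylor's formula then gives

$$
\mathsf F(x)I(E_1)|K-\bar K|\le e\int_0^1r(1-t)^{r-1}(\mathsf F|c_r|)(x+t\rho_0u)\,dt .
$$

Integrating as in Step 2, $\mathbb E\{I(E_1)|K-\bar K|\}\le6e\gamma^r$.

For all $x,y$, we have $\sum_\tau\mathsf A(x)\mathsf B(y)=1$. This identity and its derivatives in $y$ show that $K$ and $\bar K$ both have conditional mean $1$ given $(x,X',u)$. Since $K\ge0$, (11) yields

$$
\mathbb E|K-\bar K|=2\mathbb E(\bar K-K)_+\le12e\gamma^r+2\|\bar K\|_2\,\mathbb P(E_1^c)^{1/2}\le C\gamma^{r/2}. \tag{12}
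$$

*Step 5: replacing a summand.* The likelihood ratio for shifting $X'$ by $\alpha_0u$ is $K'=\exp(\alpha_0u\cdot X'-\alpha_0^2|u|^2/2)$. Shifting both $X'$ and $Y$ has likelihood ratio $K'K$. Let $\bar K'$ be the part of the Hermite expansion of $K'$ of degree less than $r$. By (8),

$$
\|K'-\bar K'\|_2^2=\mathbb E\sum_{j\ge r}\frac{(\alpha_0|u|)^{2j}}{j!}\le2\gamma^{2r},\qquad
\|K'\|_4^4=\mathbb Ee^{6\alpha_0^2|u|^2}\le2 .
$$

The variable $d=\mathbb E(|K-\bar K|\mid X',u)$ satisfies $\|d\|_2\le1+\|\bar K\|_2\le3$. Hölder's inequality and (12) give

$$
\mathbb E|K'K-\bar K'\bar K|\le\|K'\|_4\|d\|_1^{1/2}\|d\|_2^{1/2}+\|K'-\bar K'\|_2\|\bar K\|_2\le C\gamma^{r/4}\le Cn^{-2}.
$$

This holds under both laws of $u$. The product $\bar K'\bar K$ is a polynomial in $u$ of degree less than $2r$, so its averages under the two laws agree. Replacing one summand by a Gaussian vector thus changes the law of the transcript by at most $Cn^{-2}$.

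The argument also covers $\alpha_0=0$ and $\rho_0=0$, as needed under $\mathsf H_0$. The at most $2s$ replacements cost $O(1/n)$ in total.

*Step 6: Gaussian directions.* Now $\phi,\phi'$ are Gaussian and $v=1$. Reveal $x$ to both parties, so that the first party can generate $X$ itself. The pairs $(X_l',Y_l-x_l)$ are independent and Gaussian, with the same marginals under both hypotheses. Their correlation is zero under $\mathsf H_0$ and at most $\alpha\rho$ under $\mathsf H_1$.

For independent, identically distributed Gaussian pairs and any interactive $B$-bit protocol with shared randomness, the Kullback–Leibler divergence of the transcript law from its law under independence is at most $B$ times the squared correlation (Hadar et al., 2019, Theorems 4 and 5 and equation (10)). Pinsker's inequality and (9) complete the proof. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Choice of parameters

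For Proposition 2(i), take $D=\lceil\sqrt{nB}\rceil$ and $\beta^2=1/n$. For Proposition 2(ii) and Proposition 3, take $D=\lceil(H^2nB)^{1/3}\rceil$ and $\beta^2=H/(n\Lambda^{11})$. In both cases, $H\le D\le n$ and $D^2\ge nB$. Set

$$
\omega^2=\frac{H}{\Lambda^{11}D},\qquad
\kappa^2=\left\lceil\frac{n\Lambda^2}{D}\right\rceil,\qquad
\sigma=\frac1{\Lambda\kappa},\qquad
s=\left\lfloor\frac H{\Lambda^3}\right\rfloor,\qquad
q=\frac{2D^2}n,
$$

and put $\rho=\omega/\sigma$ and $\alpha=\beta/\sigma$. Then $\sigma^{-2}\asymp n\Lambda^4/D$, $\beta\le\omega\le\Lambda^{-11/2}$ and $\omega^2D\ge\Lambda$. Also $q\ge\max(B+1,r,D/\kappa^2)$. The three quantities in (9) are $O(\Lambda^{-1})$, $O(\Lambda^{-4})$ and $O(\Lambda^{-3})$. So Lemma 2 applies to protocols with $B+1$ bits.

### D.2 The laws and the list

Let $\Phi$ be the standard normal distribution function. In (1), take

$$
P_1(l)\propto e^{\sigma x_l},\qquad P_2(l)\propto e^{\sigma x_l+\omega\phi_l},\qquad h_l=\Phi(\beta\phi_l')-\tfrac12 .
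$$

For Proposition 2(i), take $h=0$ instead.

The vectors $\phi,\phi'$ have Gaussian moments up to degree $2r$. Gaussian tails and Markov's inequality show that, with probability $1-o(1)$,

$$
\max_l|\sigma x_l|\le3\Lambda^{-1/2},\qquad \max_l\max(|\phi_l|,|\phi_l'|)\le e\sqrt{2r}. \tag{13}
$$

On this event, $DP_1$ and $DP_2$ tend uniformly to $1$, and $h$ tends uniformly to $0$. So Assumption 1 holds.

We have $P_2/P_1=e^{\omega\phi}/\mathcal Z$, where $\mathcal Z=\sum_lP_1(l)e^{\omega\phi_l}$. Every nuisance function is determined by $(\phi,\phi',\mathcal Z)$. Let $\mathcal F$ contain these functions for all support points $\phi,\phi'$ and all $\mathcal Z$ on a grid of mesh $1/n$ in $[1/2,2]$. Then

$$
\log|\mathcal F|=O(sr\Lambda+\Lambda)=O(H/\Lambda).
$$

On (13), Assumption 2 holds with approximation error $O(1/n)$.

In the rest of this appendix, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform measure on the $D$ levels. Moment matching gives $\|\phi\|,\|\phi'\|=1+o_P(1)$ and $\langle\phi,\phi'\rangle=I(\mathsf H_1)+o_P(1)$. Since $x$ is independent of $(\phi,\phi')$, both $\sum_lP_1(l)\phi_l$ and $\sum_lP_1(l)\phi'_l$ are $O_P(D^{-1/2})=o_P(\omega)$.

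On (13), $e^{\omega\phi_l}=1+\omega\phi_l+O(\omega^2\Lambda)$ and $\Phi(\beta\phi_l')-\frac12=\beta\phi_l'/\sqrt{2\pi}+O(\beta^3\Lambda^{3/2})$. Consequently,

$$
\max_l|P_2(l)/P_1(l)-1-\omega\phi_l|=o_P(\omega), \tag{14}
$$

and, for the nonzero choice of $h$,

$$
\sum_lP_1(l)h_l=o_P(\omega\beta),\qquad
\sum_lP_2(l)h_l=\frac{\omega\beta}{\sqrt{2\pi}}\{I(\mathsf H_1)+o_P(1)\}. \tag{15}
$$

### D.3 Generating the records

The two parties can generate the records without communication. Condition on $(x,\phi,\phi')$ satisfying (13).

Each coordinate of $\sigma X$, $\sigma X'$ or $\sigma Y$ is Gaussian with variance $\sigma^2$. Add to it $\Lambda^{-1}(z_j-\bar z)$ for $j\le\kappa^2$, where the $z_j$ are independent standard Gaussians with average $\bar z$. This produces $\kappa^2$ independent Gaussian copies with the same mean and variance $\Lambda^{-2}$. The device is Gaussian cloning, as in Brennan et al. (2018).

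To draw from $P_1$, propose a uniform level $l$, take an unused copy $y$ of $\sigma X_l$, and accept with probability $\min(1,e^{y-1})$. Given $l$, the acceptance probability is

$$
\exp(\sigma x_l-1+\Lambda^{-2}/2)+O(e^{-\Lambda^2/4})\ge\tfrac13 .
$$

With an unlimited supply of copies, the accepted levels would be independent, each with law within $O(e^{-\Lambda^2/4})$ of $P_1$. With probability $1-o(1)$, $8n$ proposals yield $2n$ acceptances. Among these proposals, the probability that some level appears more than $\kappa^2$ times is at most $D2^{-\Lambda^2}$. So the supply suffices.

The second party draws from $P_2$ in the same way, using $\sigma Y$. To generate an indicator with mean $\frac12+h_l$, the first party takes an unused copy of $\sigma X_l'$, adds $N(0,1-\Lambda^{-2})$ noise, and records whether the result is positive. All other variables have known laws.

The simulated records are therefore within $o(1)$ of the intended records in total variation. The first party plays both sources and the second plays the target. Any $B$-bit protocol for the sites then becomes a $B$-bit protocol for the problem of Lemma 2.

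### D.4 Proof of Proposition 2

(i) Put $\hat\phi=(\hat W/2-1)/\omega$. With one more bit, the first party announces whether

$$
\|\hat\phi\|\le2\quad\text{and}\quad\langle\hat\phi,\sigma X'\rangle\ge\beta/2 .
$$

Since $h=0$, the records do not use $X'$. When $\|\hat\phi\|\le2$, the term $\langle\hat\phi,\sigma Z_2\rangle$ has conditional standard deviation at most $2\sigma/\sqrt D=o(\beta)$.

Under $\mathsf H_0$, $\phi'$ is independent of $\hat\phi$, so $\beta\langle\hat\phi,\phi'\rangle$ is centered with conditional standard deviation at most $2\beta/\sqrt D$. A positive announcement thus has probability $o(1)$. By Lemma 2, the same is true under $\mathsf H_1$.

Under $\mathsf H_1$, the inequality $\|\hat W-W\|\le\omega/2$ and (14) imply $\|\hat\phi-\phi\|\le\frac14+o_P(1)$. This forces a positive announcement, outside an event of probability $o(1)$. Hence $\mathbb P(\|\hat W-W\|\le\omega/2)=o(1)$ on average over the constructed laws, and so for at least one law satisfying (13). Finally, $\omega\asymp\Lambda^{-11/2}\varepsilon(n/B)^{1/4}$.

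(ii) By (15), $\zeta_{k,p}=\omega\beta\{I(\mathsf H_1)+o_P(1)\}/\sqrt{8\pi}$. Suppose that a protocol had error below $\omega\beta/12$ with probability above $2/3$ under every constructed law satisfying (13). Comparing its estimate with $\omega\beta/10$ would distinguish $\mathsf H_1$ from $\mathsf H_0$ with advantage at least $1/3-o(1)$. This contradicts Lemma 2. It remains to note that

$$
\omega\beta=\frac{H}{\Lambda^{11}\sqrt{nD}}\asymp\Lambda^{-11}n^{-1/2}\left(\frac{H^4}{nB}\right)^{1/6}.\qquad∎
$$

### D.5 Proof of Corollary 1

For the upper bound, apply Proposition 1 with $\omega=H^{-1/2}\ge\varepsilon$ and use Markov's inequality. For efficiency, take $\omega=\max(\varepsilon,H^{-1/2}/\Lambda)$.

Next we show that $B^*\ge cH$. Let $d=\lfloor H/2\rfloor$, and give the two parties vectors $y,y'\in\{\pm1\}^d$. Deciding with probability $2/3$ whether $y\cdot y'\ge2\sqrt d$ or $y\cdot y'\le-2\sqrt d$ requires at least $cd$ bits (Chakrabarti and Regev, 2012).

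In (1), use levels $(j,\pm)$ for $j\le d$. Take $P_1$ uniform, $h_{j,\pm}=\pm y_j/4$ and $P_2(j,\pm)=(1\pm y_j'/2)/(2d)$. Each party can generate its own records. Assumption 1 holds, and a list of size $C2^d\le e^H$ contains every nuisance function. We have $\zeta_{k,p}=y\cdot y'/(16d)$ and $1/(8\sqrt d)>C_*n^{-1/2}$. The sign of a root-$n$ estimate thus solves the decision problem, which gives $B^*\ge cH$.

Finally, let $B=\lfloor c_1\Lambda^{-66}H^4/n\rfloor$, with $c_1$ small in terms of $C_*$. If $B\ge H$, the bound (2) exceeds $C_*n^{-1/2}$, so $B^*>B$. If $B<H$, the bound $B^*\ge cH$ already suffices. ∎

### D.6 Proof of Proposition 3

Let $M=(J,M')$, with $\mathbb P(A=1)=\frac12$ and $\mathbb P(J=1\mid A)=\frac14+\frac A2$ for a binary $J$. Independently of $(A,J)$, let $M'$ have law $P_1$ at site $k$ and law $P_2$ at site $p$. The survival probability is $\frac12+Jh_{M'}$ at site $k$ and $\frac12$ at site $p$. Restrict the parameters to (13).

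Assumption 1 holds as before. For all four site pairs, $W=2$ and $b$ is constant. The weight $\Omega$ is a known function of $J$ times $1$, $P_2/P_1$ or $P_1/P_2$. The list construction of Section D.2, supplemented by a grid of constants, therefore gives Assumption 2.

Each site's total effect is the difference in survival between its treatment arms. Its own indirect effect is half the difference in survival between $J=1$ and $J=0$. Posting the corresponding rounded sample proportions proves (i).

For (ii), the first party plays site $k$ and the second plays site $p$, generating records as in Section D.3. We have

$$
\zeta_{k,k}=\tfrac12\sum_lP_1(l)h_l,\qquad \zeta_{k,p}=\tfrac12\sum_lP_2(l)h_l,\qquad \zeta_{p,k}=\zeta_{p,p}=0 .
$$

By (15), each quantity in (3) equals $\omega\beta\{I(\mathsf H_1)+o_P(1)\}/(4\sqrt{8\pi})$. The testing argument for Proposition 2(ii) applies with its thresholds divided by four. ∎
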